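# Adjusted Winner: from Discarding to Selling

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Adjusted Winner* (AW) method settles a dispute between two agents equitably, but it may have to split a resource. Bredereck, Sun, Briman, and Talmon replace the split by sales, subject to a budget $B$ on selling costs. They show that four resulting optimization problems are NP-hard and that three are inapproximable. In their hard instances, however, every price is zero.

We ask what happens when sales bring in money. Suppose that every sellable resource fetches at least a fraction $\alpha>0$ of the higher of its two utilities. We then solve all four problems *exactly*, with utilities in binary, in time $(B+1)/\alpha$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis (SETH), the exponents of $B$ and $1/\alpha$ are optimal, and their product cannot be replaced by their sum.

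For polynomially bounded $1/\alpha$, we also give a fully polynomial-time approximation scheme (FPTAS) for the two cost-minimization problems, with arbitrary costs and no budget. If $B$ is polynomially bounded as well, we give an FPTAS for the Nash product. In contrast, deciding whether some sale leads AW to an envy-free plan is NP-hard even for $\alpha=1$.

## 1 Introduction

The *Adjusted Winner* (AW) method [5] divides a set $R$ of $m$ resources between two agents whose additive utilities $u_1,u_2$ have the same total $U$. It has two phases.

- **Phase 1 (Initial Allocation):** Agent 1 takes the resources with $u_1(r)>u_2(r)$, and Agent 2 takes the rest.
- **Phase 2 (Adjustment):** The agent who is ahead hands over resources, beginning with the smallest relative advantage, until the two utilities agree. The last resource may have to be *split*.

Bredereck, Sun, Briman, and Talmon [6] avoid the split by letting a mediator sell some resources first. Each resource has a price and a selling cost, and the total cost is limited by a budget $B$. AW runs on the unsold resources and stops before splitting, and the revenue narrows the remaining gap.

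The mediator may minimize the welfare difference (AWNS-$d$) or the welfare ratio (AWNS-$\rho$). Alternatively, she may minimize the cost of reaching a given difference or ratio (AWNS-$d$-$c$, AWNS-$\rho$-$c$). According to [6], all four problems are weakly NP-hard. That paper gives an FPTAS for AWNS-$\rho$ and rules out constant-factor approximations for the other three unless P = NP.

**Selling versus Discarding.** All of these negative results come from one construction in which every price is zero, so that a sold resource is simply thrown away. The cars and houses that motivate the model sell at a discount, but they do bring in money. We therefore ask:

> *How does the complexity of these problems depend on the fraction $\alpha$ of a resource's value that a sale recovers?*

**Why Revenue Helps.** Without revenue, equal welfare is an equation between two subset sums. With revenue, it becomes a pair of inequalities whose slacks add up to at least the revenue. Hence one of them can be rounded without losing the solution, while a dynamic program treats the other exactly.

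**Our contributions.** Let $\alpha>0$ be the least ratio of price to higher utility among the sellable resources.

1. We solve all four problems exactly with $O(m^5(B+1)\alpha^{-1}\log U)$ arithmetic operations (Theorem 3). For unit costs and for costs in $\{0,\infty\}$, this is polynomial time whenever $1/\alpha$ is polynomially bounded.
2. Under SETH, neither the exponent of $B$ nor that of $1/\alpha$ can be lowered, and the product cannot be replaced by a sum (Theorem 1).
3. For arbitrary costs and no budget, we approximate the two cost-minimization problems within $1+\varepsilon$ using $O(m^8/(\alpha\varepsilon))$ operations. The fairness requirement is met exactly (Theorem 4).
4. For polynomially bounded $B$ and $1/\alpha$, we give an FPTAS for the Nash product problem proposed in [6], and one for maximizing welfare among exactly equitable AW-derived plans (Corollary 1). Both problems are NP-hard in this regime, as is the existence of an envy-free AW-derived plan (Theorem 2).

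## 2 Related Work

We review work on splitting and selling, and then the origins of our techniques.

**Splitting Few Resources.** AW is due to Brams and Taylor [5], and Aziz et al. [2] study its structure and equilibria. Sandomirskiy and Segal-Halevi [12] minimize the number of shared resources in fair and efficient allocations. The closest work to ours is [6]. We use its definitions but none of its theorems.

**Resource Sale and Conversion.** Karp et al. [9] study the price of envy-freeness for two agents when goods can be sold at a discount. Bilò et al. [3] maximize welfare subject to envy-freeness and give a PTAS for two agents with common values. Parameterizing by the recovered fraction of value goes back to these papers. Feige and Gafni [7] study fairness guarantees, including maximin shares, when selling is optional. Luan et al. [11] bound how many goods must be made divisible, at a loss, to guarantee envy-freeness. Our goal is different: to find, for a given instance, the best sale to precede AW.

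**Interval Targets.** Our dynamic program builds on an idea of Bismuth et al. [4, Theorem 3]. They decide in polynomial time whether jobs fit on two machines when the loads may exceed the perfect load by a given fraction. Since both machines cannot be almost full, they treat one load exactly and approximate the other. Kellerer et al. [10] obtain a related guarantee for Subset Sum.

In those results the tolerance is supplied from outside. Here it is created by the solution itself, through its revenue, and it can be exponentially smaller than $U$. We must also handle selling costs and the halting rule of AW. Our scaling of costs and welfares is the classical one of Ibarra and Kim [8].

**Fine-Grained Lower Bounds.** Theorem 1 rests on the lower bound for Subset Sum by Abboud et al. [1].

## 3 Preliminaries

We recall the framework of [6] and then express its halting rule through linear inequalities.

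### 3.1 Framework (DSIRS)

**Definition 1 (DSIRS [6]).** An instance $\mathcal I=\langle R,u_1,u_2,p,c,B\rangle$ of *Dispute Settlement with Indivisible Resources and Sale* has:

- a set $R$ of $m$ resources;
- utilities $u_1,u_2:R\to\mathbb N_0$ with $u_1(R)=u_2(R)=U$;
- prices $p:R\to\mathbb N_0$ with $p(r)\le v(r):=\max\{u_1(r),u_2(r)\}$;
- selling costs $c:R\to\mathbb N_0\cup\{\infty\}$ and a budget $B\in\mathbb N_0$.

All functions extend additively to sets, and numbers are written in binary. We assume $U\ge2$ and ignore resources with $v(r)=0$. A resource is *sellable* if its cost is finite, and a *sale* is a set of sellable resources.

A *plan* is a partition $\langle S,S_1,S_2\rangle$ of $R$ in which $S$ is a sale. Its welfares are
$$W_1=u_1(S_1)+q\,p(S),\qquad W_2=u_2(S_2)+(1-q)\,p(S),$$
where $q\in[0,1]$ makes them as close as possible. Thus $W_1=W_2$ if $|u_1(S_1)-u_2(S_2)|\le p(S)$, and we call such a plan *equitable*. Otherwise the poorer agent receives all the revenue. We write $W_{\min}$ and $W_{\max}$ for the smaller and the larger welfare.

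A plan is *feasible* if $c(S)\le B$ and $W_{\min}>0$. The second condition is automatic when $p(S)>0$. A plan is *envy-free* if neither agent strictly prefers the other's bundle and revenue share to their own.

**Definition 2 (Recovery rate).** The *recovery rate* $\alpha$ is the minimum of $p(r)/v(r)$ over the sellable resources. It is $1$ if there are none.

For example, pricing each resource at the average of its two utilities gives $\alpha\ge1/2$.

### 3.2 AW-Derived Plans

As in [6], ties are broken by a fixed order. Let $r_1,\dots,r_h$ be the resources that Agent 1 receives in Phase 1, indexed so that $r_h$ would be handed over first, then $r_{h-1}$, and so on. Let $r_{h+1},\dots,r_m$ be those of Agent 2, in the order in which they would be handed over. For a sale $S$ and a *cut* $t\in\{0,\dots,m\}$, put
$$X_t(S)=u_1(\{r_1,\dots,r_t\}\setminus S),\qquad Y_t(S)=u_2(\{r_{t+1},\dots,r_m\}\setminus S),$$
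and let $g_t(S)=X_t(S)-Y_t(S)$ be the *gap*. As $t$ grows, $X_t$ and $g_t$ weakly increase and $Y_t$ weakly decreases. Also, $g_0\le0\le g_m$.

**Definition 3 (AW-derived plan [6]).** Given a sale $S$, start at $t=h$.

- If $g_h(S)\ge0$, decrease $t$ by one as long as $g_t(S)>p(S)$ and $g_{t-1}(S)\ge0$.
- If $g_h(S)<0$, increase $t$ by one as long as $-g_t(S)>p(S)$ and $g_{t+1}(S)\le0$.

Let $\tau$ be the final cut. The *AW-derived plan* of $S$ gives the unsold resources among $r_1,\dots,r_\tau$ to Agent 1 and the other unsold resources to Agent 2.

In words, AW stops when the revenue covers the gap or when the next transfer would call for a split. We attribute the welfares and properties of this plan to the sale $S$ itself.

*Remark.* The two cases are mirror images: swap the agents, reverse the order, and replace $h$ by $m-h$. The only property of the order that our algorithms use is that $u_1\ge u_2$ up to index $h$ and $u_2\ge u_1$ afterwards. We run every algorithm on both images, so its analysis may assume $g_h(S^*)\ge0$ for the sale $S^*$ that we seek.

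**Example 1.** In the following instance $r_4$ and $r_5$ cannot be sold, and $\alpha=1/3$.

| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ |
|---|---|---|---|---|---|
| $u_1$ | 9 | 12 | 18 | 51 | 10 |
| $u_2$ | 0 | 0 | 0 | 30 | 70 |
| $p$ | 3 | 4 | 6 | – | – |

Phase 2 never transfers anything, and the gap is $20-3p(S)$. Hence $S$ is equitable exactly when $5\le p(S)\le10$. Selling $r_3$ gives both agents welfare $74$, whereas selling $r_1,r_2,r_3$ leaves a difference of $6$. So equitability can fail from selling too much as well as from selling too little.

**Lemma 1.** *Let $S$ be a sale with final cut $\tau$, and let $t\le h$ satisfy $g_t(S)\ge0$. Then $\tau\le h$ and $g_\tau(S)\ge0$. Moreover:*

1. *If $\tau>t$, then $S$ is equitable.*
2. *If $g_t(S)\le p(S)$, or if $t\ge1$ and $g_{t-1}(S)<0$, then $\tau\ge t$ and $W_1+W_2\ge X_t(S)+Y_t(S)+p(S)$.*

*Proof.* Since $g_h\ge g_t\ge0$, the cut only moves left and the gap stays nonnegative. If $\tau>t$, then $g_{\tau-1}\ge g_t\ge0$, so the procedure stopped because $g_\tau\le p(S)$. Under the hypothesis of part 2, the cut cannot move left from $t$. Compared with cut $t$, cut $\tau$ gives the unsold resources among $r_{t+1},\dots,r_\tau$ to Agent 1, who values them at least as much as Agent 2 does. ∎

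For $D\ge0$ and $\lambda\in[0,1]$, call a sale *$(D,\lambda)$-fair* if $W_{\min}+D\ge\lambda W_{\max}$.

**Lemma 2.** *A sale $S$ is $(D,\lambda)$-fair and has $g_h(S)\ge0$ if and only if some $t\le h$ satisfies*
$$X_t(S)-Y_t(S)\ge0\qquad\text{and}\qquad Y_t(S)+p(S)+D-\lambda X_t(S)\ge0.\tag{1}$$

*Proof.* ($\Longrightarrow$) Take $t=\tau$. The first inequality holds by Lemma 1. If $g_\tau\le p(S)$, the second holds because $Y_\tau+p(S)\ge X_\tau$. Otherwise $W_{\max}=X_\tau$ and $W_{\min}=Y_\tau+p(S)$, and it is the fairness condition.

($\Longleftarrow$) We have $g_h\ge g_t\ge0$. An equitable sale is fair. If $S$ is not equitable, Lemma 1 gives $\tau\le t$, and so
$$W_{\min}+D=Y_\tau+p(S)+D\ge Y_t+p(S)+D\ge\lambda X_t\ge\lambda X_\tau=\lambda W_{\max}.\qquad∎$$

### 3.3 Problem Formulations

**Definition 4 (Adjusted Winner without Splitting [6]).** Each of the following problems optimizes over the feasible sales.

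- AWNS-$d$ minimizes $d=W_{\max}-W_{\min}$.
- AWNS-$\rho$ minimizes $\rho=W_{\max}/W_{\min}$.
- AWNS-$d$-$c$ and AWNS-$\rho$-$c$ minimize $c(S)$ subject to a given rational upper bound on $d$ or $\rho$, respectively.
- AWNS-NW maximizes $W_1W_2$.

We write EQ-AWNS for the problem of deciding whether a feasible equitable sale exists. An exact algorithm for any of the first four problems decides it.

## 4 Computational Complexity and Lower Bounds

We reduce from Subset Sum: given positive integers $a_1,\dots,a_n\le T$, does some subset sum to $T$? This problem is NP-hard, and the following is known.

**Claim 1 (Abboud et al. [1]).** *Assuming SETH, for every $\eta>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\eta}2^{\delta n})$.*

Most of our reductions use one gadget. Given positive integers $z_1,\dots,z_n,k,\Gamma$, let $H=\sum_i z_i$. The gadget has sellable resources $s_1,\dots,s_n$ with $p(s_i)=z_i$, and two unsellable *anchors* $e_1,e_2$.

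| | $s_i$ | $e_1$ | $e_2$ |
|---|---|---|---|
| $u_1$ | $kz_i$ | $H+\Gamma+1$ | $H$ |
| $u_2$ | $0$ | $H+\Gamma$ | $(k+1)H+1$ |

Both totals are $(k+2)H+\Gamma+1$, and $\alpha=1/k$. We write $z(S)=\sum_{s_i\in S}z_i$, and likewise for other sequences.

**Lemma 3.** *In the gadget, Phase 2 transfers nothing, both welfares are positive, and $S$ is equitable if and only if $|\Gamma-kz(S)|\le p(S)$. This remains true if the prices are lowered.*

*Proof.* We have $r_h=e_1$, $r_{h+1}=e_2$, and $g_h(S)=\Gamma-kz(S)$. Furthermore,
$$g_{h-1}=g_h-(2H+2\Gamma+1)<-H,\qquad g_{h+1}=g_h+(k+2)H+1>H.$$
So the cut cannot move, and each agent keeps an anchor. ∎

With the original prices, $k\ge2$, and $\Gamma=(k+1)Z$, the condition of Lemma 3 reads
$$Z\le z(S)\le Z+\frac{2Z}{k-1}.\tag{2}$$

**Theorem 1.** *Assume SETH and let $0<\eta<1$. On instances with $\alpha>0$, EQ-AWNS cannot be decided in time $f\cdot2^{o(m)}\cdot\mathrm{poly}(|\mathcal I|)$ for any of the following:*

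- *(a) $f=(1/\alpha)^{1-\eta}$, even if all costs are in $\{0,\infty\}$;*
- *(b) $f=(B+1/\alpha)^{2-\eta}$;*
- *(c) $f=(B+1)^{1-\eta}$, even if $\alpha=1$;*
- *(d) $f=(1/\alpha)^{1-\eta}$, even if all costs are $1$.*

*Proof.* In each case we reduce Subset Sum in polynomial time to at most $n$ instances with $m=O(n)$ and $f\le T^{1-\eta/2}\,\mathrm{poly}(n)$. The excluded algorithm would then contradict Claim 1.

**Parts (a) and (b).** The equitability condition will check the high-order digits of the sum, and together with the budget it will check the low-order digits.

Fix an integer $Q$ with $1\le Q\le T$, and write $a_i=Qx_i+y_i$ with $0\le y_i<Q$. There are at most $n$ pairs of nonnegative integers $(x^*,y^*)$ with $Qx^*+y^*=T$ and $y^*<nQ$. A set $S$ has $a(S)=T$ exactly when $(x(S),y(S))$ is one of these pairs.

For each pair, put $K=2nQ$ and $Z=Kx^*+y^*$, and build the gadget with
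$$z_i=Kx_i+y_i,\quad k=4x^*+5,\quad\Gamma=(k+1)Z,\quad c(s_i)=y_i,\quad B=y^*.$$
If $(x(S),y(S))=(x^*,y^*)$, then $z(S)=Z$, so $S$ is feasible and equitable.

Conversely, let $S$ be feasible and equitable. Since $Z<K(x^*+\frac12)$, we have $2Z/(k-1)<K/2$. Thus (2) gives $z(S)<K(x^*+1)$, and hence $x(S)\le x^*$. The budget gives $y(S)\le y^*$. Since $z(S)\ge Z$, both inequalities are equalities.

These instances have $B<nQ$ and $1/\alpha\le9T/Q$. Taking $Q=1$ proves (a), and taking $Q=\lceil\sqrt T\rceil$ proves (b).

**Part (c).** Take $z_i=c(s_i)=a_i$, $k=1$, $\Gamma=2T$, and $B=T$. By Lemma 3, equitability means $a(S)\ge T$. The budget means $a(S)\le T$.

**Part (d).** Anchors can now be sold, so we use many of them, with utilities that cannot cancel. Put
$$N=n+1,\quad N'=n+2,\quad L=2NN',\quad k=2T+4nLN',$$
$$z_i=Na_i,\quad Z=NT,\quad\Gamma=(k+1)Z,\quad M=\Gamma+kH,\quad\Delta=5M.$$
Keep the resources $s_i$ of the gadget, and replace $e_1,e_2$ by:

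- $N$ *left anchors* with $u_1=LN'\Delta+(\Gamma-kH)/N$ and $u_2=N'\Delta+\Gamma/N$;
- $N'$ *right anchors* with $u_1=N\Delta$ and $u_2=LN\Delta$.

Each anchor $e$ has price $\lceil v(e)/k\rceil$. All costs are $1$, and $B=n$. Both utility totals equal $(L+1)NN'\Delta+\Gamma$, and $1/\alpha=k=O(T+n^4)$. The AW order lists the $s_i$, then the left anchors, then the right anchors, and $h=n+N$.

Consider a sale $S$ of at most $n$ resources that contains $i$ left and $j$ right anchors. Consider any cut, and suppose that it moves $\ell$ unsold anchors away from their Phase 1 owner. Its gap differs from $J\Delta$ by at most $M$, where
$$J=\begin{cases}L(jN-iN')-\ell(L+1)N' &\text{for cuts }t\le h\quad(\text{here }\ell\le N),\\ L(jN-iN')+\ell(L+1)N&\text{for cuts }t>h\quad(\text{here }\ell\le N').\end{cases}$$
Suppose that $J=0$. Reducing modulo $L>NN'$ gives $\ell=0$. Then $jN=iN'$, which forces $i=j=0$, because $N$ and $N'$ are coprime and $i,j\le n$.

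If $J\ne0$, the gap has absolute value at least $\Delta-M=4M$, whereas
$$p(S)\le H+n+\frac{n(LN'\Delta+M)}{k}\le\frac\Delta4+2M<4M.$$
So an equitable plan neither sells nor moves an anchor. Its cut is $h$ and its gap is $\Gamma-kz(S)$. The feasible equitable sales are therefore the subsets of $\{s_1,\dots,s_n\}$ that satisfy (2). Since $2Z/(k-1)<N$ and $z(S)$ is a multiple of $N$, condition (2) says that $a(S)=T$. ∎

The next theorem shows which requirements remain hard.

**Theorem 2.** *The following problems are NP-hard:*

- *(a) EQ-AWNS with $\alpha=1$;*
- *(b) EQ-AWNS with $p(r)=\min\{u_1(r),u_2(r)\}$ for all $r$;*
- *(c) maximizing the common welfare over feasible equitable sales, with $\alpha=1/2$;*
- *(d) AWNS-NW with $\alpha=1/2$;*
- *(e) deciding whether a feasible envy-free AW-derived plan exists, with $\alpha=1$.*

*Parts (b)–(e) hold even if $B=0$ and all costs are in $\{0,\infty\}$.*

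*Proof.* Part (a) is the reduction of Theorem 1(c). In the other parts, the $s_i$ have cost $0$ and the anchors are unsellable. Write $A=\sum_i a_i$ and $z=a(S)$.

(b) Use the gadget with $z_i=a_i$, $k=1$, and $\Gamma=T$. The prescribed price of each $s_i$ is $0$, so equitability means $z=T$.

(c) Use the gadget with $z_i=a_i$, $k=2$, and $\Gamma=3T$. Equitability means $T\le z\le3T$, and the total welfare is $v(R)-z$. The optimum reveals whether $z=T$ is attainable.

(d) Give $s_i$ the utilities $(2a_i,0)$ and the price $a_i$. Add anchors with utilities $(4A+4T,\,3A+4T)$ and $(0,\,3A)$. Both totals are $6A+4T$. We have $g_h=3A+4T-2z>z$ and $g_{h-1}<0$, so nothing is transferred and Agent 2 receives all the revenue. Hence
$$W_1W_2=(6A+4T-2z)(3A+z)=2(3A+T)^2-2(z-T)^2.$$
Again the optimum reveals whether $z=T$ is attainable.

(e) We may assume $T<A$. After adding the number $2A$ to both the list and the target, and renaming, we may also assume $T>A/2$. Take anchors $r_1$ and $r_2$ with utilities $(2A,\,2A-T)$ and $(2A,\,A+T)$. Give $s_i$ the utilities $(0,a_i)$ and the price $a_i$. Both totals are $4A$. We have $h=2$, $g_2=3A+z>z$, and $g_1=z-T$.

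If $z<T$, Agent 1 keeps both anchors. Agent 2 has welfare $A$ and values the anchors at $3A$, so there is envy.

If $z\ge T$, the final cut is $1$. Agent 1 receives revenue $T/2$, and Agent 2 receives $z-T/2$. Agent 1 values each of the two bundles at $2A$ and is therefore envious unless $z=T$. When $z=T$, the revenue shares are equal, and Agent 2 prefers their own bundle, worth $2A$, to the other, worth $2A-T$. So the plan is envy-free exactly when $z=T$. ∎

## 5 An Exact Algorithm for AWNS

We now match the bounds of Theorem 1. All arithmetic operations below, including rounding, are on numbers of polynomial bit length.

**Theorem 3.** *On instances with recovery rate $\alpha>0$, each of AWNS-$d$, AWNS-$\rho$, AWNS-$d$-$c$, and AWNS-$\rho$-$c$ can be solved exactly with $O(m^5(B+1)\alpha^{-1}\log U)$ arithmetic operations. The two cost-minimization problems do not need the factor $\log U$.*

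We may assume $B\le m$ for unit costs, and $B=0$ for costs in $\{0,\infty\}$. In these cases the running time is polynomial in the input size and $1/\alpha$.

The proof uses three notions.

- A nonempty sale $S$ is *$\alpha$-liquid* if $\max_{r\in S}p(r)\ge\alpha\max_{r\in S}v(r)$. If the recovery rate is at least $\alpha$, every nonempty sale is $\alpha$-liquid.
- A function $F(S)=F(\emptyset)+\sum_{r\in S}f(r)$ with rational coefficients is *tame* if $|f(r)|\le2v(r)$ for all $r$. The constant term is unrestricted.
- A *counter* is a function $\kappa(S)=\sum_{r\in S}\kappa^+(r)+\sum_{r\notin S}\kappa^-(r)$ with $\kappa^\pm(r)\in\mathbb N_0$. The cost of a sale is an example.

**Lemma 4.** *Let $F,G$ be tame and let $\alpha\in(0,1]$. Let at most three counters $\kappa_j$ with bounds $b_j\in\mathbb N_0$ be given, and put $\Pi=\prod_j(b_j+1)$. Call a sale $S$ valid if*
$$p(S)>0,\qquad F(S)\ge0,\qquad G(S)\ge0,\qquad\kappa_j(S)\le b_j\ \text{ for all }j.$$
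*With $O(m^4\Pi/\alpha)$ operations, one can compute a list of at most $\Pi$ valid sales with the following property. For every valid $\alpha$-liquid sale $S^*$ with*
$$F(S^*)+G(S^*)\ge p(S^*),\tag{3}$$
*the list contains a sale with the same counter values as $S^*$.*

*Proof.* **(A) Guessing.** We guess a highest-priced resource $r^*$ of $S^*$, and put $\pi=p(r^*)>0$. Let $E$ be the set of sellable resources with $v(r)\le\pi/\alpha$. By liquidity, $S^*\subseteq E$.

By (3), one of $F(S^*)$ and $G(S^*)$ is at least $\pi/2$. We guess which one and, after renaming, assume that $F(S^*)\ge\pi/2$. There are at most $2m$ guesses.

**(B) Rounding.** Put $\mu=\pi/(2m)$ and $\sigma(S)=\sum_{r\in S}\lfloor f(r)/\mu\rfloor$, where $f$ gives the coefficients of $F$. Then $\hat F(S)=F(\emptyset)+\mu\sigma(S)$ satisfies
$$F(S)-\pi/2\le\hat F(S)\le F(S).$$
Thus $\hat F(S)\ge0$ implies $F(S)\ge0$, and $\hat F(S^*)\ge0$ still holds. For $r\in E$ we have $|f(r)|/\mu\le4m/\alpha$. Hence $\sigma$ takes $O(m^2/\alpha)$ values on subsets of $E$. We do not round $G$.

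**(C) Dynamic programming.** Let $i\le m$, let $s$ be an integer, and let $y$ be a vector with $0\le y_j\le b_j$. Consider the sets $S\subseteq E\cap\{r_1,\dots,r_i\}$ such that:

- $r^*\in S$ if $r^*$ is among the first $i$ resources;
- $\sigma(S)=s$;
- the first $i$ resources contribute exactly $y_j$ to each counter $\kappa_j(S)$.

The entry $\mathcal T[i,s,y]$ is the largest value of $G$ on these sets, or $-\infty$ if there is none. Initially $\mathcal T[0,0,0]=G(\emptyset)$. Let $\gamma(r)$ be the coefficient of $r$ in $G$, and let $\kappa^\pm(r)$ denote the vectors of counter terms. Then
$$\mathcal T[i,s,y]=\max\begin{cases}\mathcal T[i-1,\ s,\ y-\kappa^-(r_i)]&\text{if }r_i\ne r^*,\\ \mathcal T[i-1,\ s-\lfloor f(r_i)/\mu\rfloor,\ y-\kappa^+(r_i)]+\gamma(r_i)&\text{if }r_i\in E.\end{cases}$$
Entries out of range are $-\infty$. This loses nothing, since counter terms are nonnegative.

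For each $y$, we look for a guess and a value $s$ with $F(\emptyset)+\mu s\ge0$ and $\mathcal T[m,s,y]\ge0$. If we find them, we recover a set attaining this entry and add it to the list.

**(D) Correctness and running time.** Every listed sale contains a resource of positive price, so it is valid by (B). Under the correct guess, the entry indexed by $\sigma(S^*)$ and the counter values of $S^*$ is at least $G(S^*)\ge0$. Since $\hat F(S^*)\ge0$, a sale with these counter values is listed. Each of the at most $2m$ tables has $O(m^3\Pi/\alpha)$ entries, and each entry takes a constant number of operations. ∎

*Proof of Theorem 3.* We first find a cheapest feasible $(D,\lambda)$-fair sale, for given $D$ and $\lambda$. The empty sale is checked directly. For each $t\le h$, we apply Lemma 4 with the counter $c$, the bound $B$, and
$$F=X_t-Y_t,\qquad G=Y_t+p+D-\lambda X_t.$$
The coefficients of $r_i$ in $(F,G)$ are $(-u_1(r_i),\,p(r_i)+\lambda u_1(r_i))$ for $i\le t$, and $(u_2(r_i),\,p(r_i)-u_2(r_i))$ for $i>t$. So both functions are tame. Moreover, every sale satisfies (3), because
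$$F(S)+G(S)=p(S)+D+(1-\lambda)X_t(S)\ge p(S).$$

Every listed sale has positive revenue and cost at most $B$, so it is feasible. It is fair by Lemma 2. Conversely, every nonempty feasible fair sale is $\alpha$-liquid and, by Lemma 2, satisfies (1) for some $t$ in one of the two mirror images. Hence a sale of the same cost is listed. This test takes $O(m^5(B+1)/\alpha)$ operations.

The choices $(D,\lambda)=(d,1)$ and $(D,\lambda)=(0,1/\rho)$ solve the two cost-minimization problems.

For AWNS-$d$, the difference $\max\{0,|g_\tau(S)|-p(S)\}$ is an integer between $0$ and $U$. Binary search on $D$, with $\lambda=1$, finds the optimum or shows that no sale is feasible.

For AWNS-$\rho$, the value $1/\rho$ is a fraction with denominator at most $U$. Distinct such fractions differ by at least $1/U^2$. With $D=0$, we test $\lambda=0$ and $\lambda=1$, and then bisect until the interval is shorter than $1/U^2$. The last sale found is optimal. Each search uses $O(\log U)$ tests. ∎

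*Remark (Resources without a market).* The proof uses the recovery rate only through liquidity. On an arbitrary instance, the algorithm may be run with any parameter $\alpha\in(0,1]$. Its output is then at least as good as every $\alpha$-liquid solution.

*Remark (The role of AW).* Theorems 1 and 3 also hold if the mediator may choose the cut freely. In the reductions, only the cut $h$ can be equitable. In the algorithm, replace $F$ by $X_t+p+D-\lambda Y_t$. Then $F,G\ge0$ expresses fairness at cut $t$, and $F+G\ge2p$. Over *arbitrary* plans, however, equitability is NP-hard even with unit costs and $\alpha=1$, since the case $B=0$ and $u_1=u_2$ is Partition.

*Remark (Envy-freeness).* An equitable plan with cut $h$ is envy-free. Indeed, $u_1(S_2)\le u_2(S_2)$, so Agent 1 values Agent 2's share at no more than $W_2=W_1$, and symmetrically. Restricting the test to $t=h$ finds the cheapest plan of this kind, although the general question is NP-hard by Theorem 2(e).

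## 6 Approximation Schemes for Cost and Welfare

By Theorem 2, large costs and welfare objectives rule out exact polynomial-time algorithms unless P = NP. We show that both can be approximated without relaxing the fairness requirement.

**Theorem 4.** *Consider AWNS-$d$-$c$ or AWNS-$\rho$-$c$ with recovery rate $\alpha>0$, arbitrary costs, and no budget constraint. For every $\varepsilon\in(0,1]$, $O(m^8/(\alpha\varepsilon))$ operations suffice to find a solution of cost at most $1+\varepsilon$ times the optimum, or to report that none exists. The solution meets the given bound on $d$ or $\rho$ exactly.*

*Proof.* Check the empty sale first. Otherwise, guess the largest cost $C$ of a resource in an optimal sale $S^*$, and declare all more expensive resources unsellable. This does not lower the recovery rate. If $C=0$, apply Theorem 3 with budget $0$.

If $C>0$, put $\nu=\varepsilon C/m$ and $\hat c(r)=\lceil c(r)/\nu\rceil$. Apply Theorem 3 to $\hat c$ with the budget $m\lceil m/\varepsilon\rceil$, which excludes no sale. The resulting sale $S$ satisfies
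$$c(S)\le\nu\hat c(S)\le\nu\hat c(S^*)\le c(S^*)+\varepsilon C\le(1+\varepsilon)c(S^*).$$
We return the cheapest sale found. There are at most $m$ guesses, and each takes $O(m^7/(\alpha\varepsilon))$ operations. ∎

*Remark.* If a budget is imposed and the optimum respects it, the output exceeds it by a factor of at most $1+\varepsilon$. By Theorem 2(a), no polynomial-time algorithm can always avoid an excess unless P = NP. Moreover, taking $\varepsilon=1/(B+1)$ decides EQ-AWNS. So under SETH, the exponents of $1/\alpha$ and $1/\varepsilon$ in Theorem 4 are optimal.

An equitable plan can be wasteful. The next theorem lets the mediator control the waste.

**Theorem 5.** *Let the recovery rate be $\alpha>0$, and let $\varepsilon\in(0,1)$. With $O(m^7(B+1)\alpha^{-1}\varepsilon^{-2}\log^2U)$ operations, one can compute a list of feasible sales with the following property. For every feasible sale $S^*$, some listed sale $S$ satisfies*
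$$W_{\min}(S)\ge(1-\varepsilon)W_{\min}(S^*),\qquad(W_1+W_2)(S)\ge(1-\varepsilon)(W_1+W_2)(S^*),$$
*and $S$ is equitable if $S^*$ is.*

*Proof.* We list the empty sale if it is feasible. Let $S^*\ne\emptyset$ be feasible with $g_h(S^*)\ge0$.

**(A) The two inequalities.** Guess the final cut $t$ of $S^*$ and whether $S^*$ is equitable. Put $F=g_t$ and
$$G=\begin{cases}p-g_t&\text{if }S^*\text{ is equitable},\\ -g_{t-1}-1&\text{otherwise}.\end{cases}$$
Both functions are tame. In the first case they are nonnegative at $S^*$ and sum to $p(S^*)$. In the second case $F(S^*)>p(S^*)$, so AW stopped because the integer $g_{t-1}(S^*)$ is negative, and thus $G(S^*)\ge0$. In both cases, (3) holds.

**(B) Two more counters.** The functions $\Phi_1=Y_t+p$ and $\Phi_2=X_t+Y_t+p$ are counters. A plan with cut $t$ and nonnegative gap has total welfare $\Phi_2$ and minimum welfare $\min\{\Phi_1,\Phi_2/2\}$.

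We have $1\le\Phi_j(S^*)\le2U$ for $j=1,2$. Guess powers of two $\Lambda_j$ with $\Lambda_j\le\Phi_j(S^*)<2\Lambda_j$. Obtain a counter $\kappa_j$ by dividing each term of $\Phi_j$ by $\varepsilon\Lambda_j/m$ and rounding down. Then $\kappa_j(S^*)\le\lfloor2m/\varepsilon\rfloor$.

Apply Lemma 4 to $F$, $G$, these two counters, and the cost. It lists only feasible sales. One of them, $S$, has $F(S),G(S)\ge0$ and the counter values of $S^*$. Therefore
$$\Phi_j(S)\ge\frac{\varepsilon\Lambda_j}{m}\,\kappa_j(S^*)\ge\Phi_j(S^*)-\varepsilon\Lambda_j\ge(1-\varepsilon)\Phi_j(S^*).\tag{4}$$

**(C) Running AW on $S$.** By Lemma 1(2), the final cut of $S$ is some $\tau\ge t$, and the total welfare is at least $\Phi_2(S)$. If $\tau>t$, then $S$ is equitable by Lemma 1(1), so $W_{\min}(S)\ge\Phi_2(S)/2$. If $\tau=t$, then $W_{\min}(S)=\min\{\Phi_1(S),\Phi_2(S)/2\}$. In both cases, (4) gives the two welfare bounds.

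If $S^*$ is equitable and $\tau=t$, then $F(S),G(S)\ge0$ says that $0\le g_t(S)\le p(S)$. So $S$ is equitable in this case too.

**(D) Running time.** There are $O(m\log^2U)$ guesses, each with $\Pi=O((B+1)m^2/\varepsilon^2)$. We return the union of the lists. ∎

**Corollary 1.** *On instances with polynomially bounded $B$ and $1/\alpha$, there is an FPTAS for AWNS-NW, and there is an FPTAS for maximizing the common welfare over feasible equitable sales.*

*Proof.* For the second problem, return the best equitable sale on the list of Theorem 5.

For the first, let $w$ and $M$ be the minimum and total welfare of an optimal sale. Let $w'$ and $M'$ be those of the corresponding listed sale. The function $x(M'-x)$ increases on $[0,M'/2]$, and $(1-\varepsilon)w\le w'\le M'/2$. Hence
$$w'(M'-w')\ge(1-\varepsilon)w\,\bigl(M'-(1-\varepsilon)w\bigr)\ge(1-\varepsilon)^2\,w(M-w).$$
It suffices to run Theorem 5 with $\varepsilon/2$ and return the listed sale with the largest product. ∎

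## 7 Outlook

Assuming SETH, we determined how the complexity of the four AWNS fairness problems depends on the budget and the recovery rate. Up to polynomial factors, it is governed by $(B+1)/\alpha$ and not by the size of the utilities. With unit costs, the problems can be hard only if some resources sell for a superpolynomially small fraction of their value. We close with three questions.

1. **Faster algorithms.** Theorem 1 says nothing about the factor $m^5$. Can it be made nearly linear?
2. **Envy-freeness.** Theorem 2(e) uses both the halting rule and the prescribed division of the revenue. What is the complexity if the mediator may choose the cut and the division?
3. **More agents.** Theorem 3 does not carry over directly to three agents, even if every unsold resource has a fixed owner. Let only Agent 1 own sellable resources, each worth $2a_i$ and priced at $a_i$. For a large $C$, choose the unsellable resources so that a sale with revenue $z$ leaves holdings $C+2T-2z$, $C$, and $C-T$. The revenue can equalize these exactly when none exceeds the average welfare $C+(T-z)/3$, that is, when $z=T$. This is Subset Sum with $\alpha=1/2$. Which further assumptions make the problem tractable again?

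## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] H. Aziz, S. Brânzei, A. Filos-Ratsikas, and S. K. S. Frederiksen. The Adjusted Winner procedure: Characterizations and equilibria. In *IJCAI*, 2015.

[3] V. Bilò, E. Markakis, and C. Vinci. Achieving envy-freeness through items sale. In *ESA*, 2024.

[4] S. Bismuth, V. Makarov, E. Segal-Halevi, and D. Shapira. Uniform machines scheduling with bounded splittable jobs. arXiv:2204.11753.

[5] S. J. Brams and A. D. Taylor. *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press, 1996.

[6] R. Bredereck, B. Sun, E. Briman, and N. Talmon. Adjusted Winner: from splitting to selling. arXiv:2602.12231, 2026.

[7] U. Feige and Y. Gafni. Fair allocation with optional selling. arXiv:2608.24600, 2026.

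[8] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4), 1975.

[9] J. Karp, A. M. Kazachkov, and A. D. Procaccia. Envy-free division of sellable goods. In *AAAI*, 2014.

[10] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum problem. *Journal of Computer and System Sciences*, 66(2), 2003.

[11] R. Luan, M. Li, and X. Bei. Fair division with convertible resources. arXiv:2612.18418, 2026.

[12] F. Sandomirskiy and E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research*, 70(3), 2022.
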